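# A MATCHING LOWER BOUND FOR ITERATIVE RANKING-AND-SELECTION WITH AT LEAST FOUR SUBREGIONS AND $0.73\le P^*<1$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that the nested partitions method splits each region into $M$ subregions, down to depth $d$, and selects correctly in each iteration with probability at least $P^*>1/2$. Ólafsson (1999) showed that it then reaches the optimum within $d/(2P^*-1)$ iterations on average. We prove that for $M\ge4$ and $0.73\le P^*<1$ this worst-case bound cannot be lowered by more than four iterations, whatever the depth. The lower bound holds for every rule that is guided by the selections, including rules that use the whole history and jump freely between regions. We also show that for $M=2$ and $P^*\ge0.861$ a look-ahead rule lowers the coefficient of $d$.

## 1 INTRODUCTION

The *nested partitions* (NP) method of Shi and Ólafsson (2000) searches a tree of subsets of a finite feasible region. Ólafsson (1999) proposed choosing each move with the ranking-and-selection procedure of Rinott (1978). From a guarantee that each move is correct with probability at least $P^*$, he derived the bound $d/(2P^*-1)$ on the expected time to reach the optimum. The choice of $P^*$ was studied further by Ólafsson and Gopinath (2000).

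The method looks easy to improve. It remembers nothing but its current region, and it moves only one level at a time. A rule that maintained a posterior distribution could skip levels, backtrack several levels at once, or retest a doubtful decision. We show that for $M\ge4$ and $0.73\le P^*<1$, all such devices together lower the worst-case bound by at most four iterations. Throughout, we count iterations rather than simulation runs, and a rule sees only which region was selected in each iteration.

The closest earlier work concerns searching with unreliable answers. Feige et al. (1994) used a backtracking walk for noisy binary search. Emamjomeh-Zadeh, Kempe, and Singhal (2016) and Dereniowski, Łukasiewicz, and Uznański (2021) considered noisy direction queries in general graphs. Their leading constant is optimal for paths, but on a complete tree their bounds exceed $d/(2P^*-1)$. In coding with feedback, the NP walk corresponds to the "rubber" scheme of Ahlswede, Deppe, and Lebedev (2006). That scheme is optimal against an adversary who corrupts a large enough fraction of the symbols, but this gives no lower bound for independent errors.

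For independent errors the standard lower bound comes from channel capacity (see, for example, Burnashev 1976). It matches $d/(2P^*-1)$ only at the isolated values $P^*=b/(b+1)$, $2\le b\le M$, and elsewhere it leaves a gap that grows linearly in $d$. Isolated coincidences of this kind are familiar from the feedback codes of Schalkwijk (1971). To close the gap on a whole interval we must use the fact that the regions are nested. We do so by subtracting from the posterior entropy a weighted version of the mean distance to the posterior median. That distance also appears in the upper bounds of Emamjomeh-Zadeh, Kempe, and Singhal (2016).

Section 2 sets up the model and the hard instances. Section 3 proves the lower bound and then gives two examples that limit its possible range. Section 4 lists what remains open.

## 2 MODEL DEVELOPMENT

The feasible region $\Theta$ has $M^d$ points, where $M\ge2$ and $d\ge1$, and one of them is the optimum $\theta$. It is split into $M$ equal subregions, each of these is split in the same way, and so on until singletons are reached at depth $d$. The sets obtained, including $\Theta$, are the *valid regions*. We write
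$$p=P^*\in(1/2,1),\qquad q=1-p,\qquad c=p-q,\qquad r=p/q .$$

Logarithms are natural. We denote entropy by $H$, binary entropy by $h$, mutual information by $I$, and relative entropy by $\mathrm{KL}$. We let $D(x\|v)$ be the relative entropy between Bernoulli laws with means $x$ and $v$. Only textbook properties of these quantities are needed (Cover and Thomas 2006).

### 2.1 Search Rules

**Definition 1** *The* alternatives *at a valid region $\sigma$ are its subregions, or $\sigma$ itself if it is a singleton, together with the surrounding region $\Theta\setminus\sigma$ if this is nonempty. An* instance *specifies $\theta$ and, for each $\sigma$, a distribution on the alternatives that gives probability at least $p$ to the one containing $\theta$. A* comparison *at $\sigma$ selects an alternative by an independent draw from this distribution.*

**Definition 2** *In iteration $k=0,1,\dots$, a* search rule *chooses any valid region $\sigma(k)$ and makes a comparison there. The choice may depend on all earlier selections and on independent randomization. The* hitting time *is $T=\min\{k:\sigma(k)=\{\theta\}\}$, and*
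$$V(M,d,p)=\inf_{\text{rules}}\ \sup_{\text{instances}}E[T].$$

The NP rule starts at $\Theta$. It moves to the selected alternative, except that it backtracks one level when the surrounding region is selected.

Our upper bounds use the usual drift argument. If a nonnegative quantity starts at $U$ and falls in conditional expectation by at least $\rho>0$ in every iteration before $T$, then $E[T]\le U/\rho$. Applied to the tree distance from the NP rule to $\{\theta\}$, this gives the bound in Theorem 3 of Ólafsson (1999):
$$V(M,d,p)\le \frac{d}{2p-1}. \tag{1}$$

### 2.2 Slippage Instances

Fix an integer $b$ with $2\le b\le M$ and put $w=q/b$. Call $\Theta$ *active*, and recursively call the first $b$ subregions of each active region active. There are $b^d$ active singletons, and we call their elements the active points.

**Definition 3** *In a $b$-*slippage instance*, $\theta$ is an active point. At an active region the correct alternative is selected with probability exactly $p$. The remaining probability is divided equally among the other alternatives, excluding inactive subregions. At an inactive region the surrounding region is always selected.*

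For $b=M$ this is how a symmetric selection procedure behaves when all the inferior alternatives are tied.

Consider an active region $\sigma$ that is not a singleton. Let $A_0$ be its surrounding region and $A_1,\dots,A_b$ its active subregions. If $\sigma\ne\Theta$, the index $Y$ of the selected alternative satisfies
$$\Pr(Y=j\mid\theta)=\begin{cases}p,&\theta\in A_j,\\ w,&\theta\notin A_j,\end{cases}\qquad j=0,\dots,b. \tag{2}$$

In proving lower bounds we may assume that (2) also holds at $\Theta$, with $A_0=\emptyset$, because a rule can simulate the true comparison from such an observation. It first replaces $Y=0$ by a uniform index in $\{1,\dots,b\}$. The result is correct with probability $p+w/b$ and has uniform errors. Since $p>1/b$, replacing this result by a fresh uniform index with a suitable probability lowers the success probability to $p$.

## 3 HITTING TIME ANALYSIS

We prove the lower bound under either of two assumptions on $(b,p)$. Each comes with a constant $L$.

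**Assumption 1** *With $a=(p+w)/2$ and $u=\min\{q,p/b\}$, we have*
$$D(a\|u)\ge\tfrac12\,|\log(r/b)|. \tag{3}$$
*In this case let*
$$s=(p-w)\log\frac{a(1-u)}{(1-a)u},\qquad L=\frac{\log(br)-s}{2}.$$

**Assumption 2** *We have $b\ge4$ and $p\ge0.9$. In this case let $L=\log2$.*

In both cases put
$$\alpha=\log r-L,\qquad \gamma=\log b-L,\qquad \beta=e^{-cL}.$$
Let $Q$ be the distribution with $Q_0=q$ and $Q_1=\dots=Q_b=p/b$, and define
$$g_j=\log\frac p{Q_j}-L,\qquad \ell_j=\log\frac{Q_j}w-L,\qquad X_j(x)=g_jx-\ell_j(1-x).$$
Thus $(g_0,\ell_0)=(\alpha,\gamma)$, and $(g_j,\ell_j)=(\gamma,\alpha)$ for $j\ge1$. Under Assumption 2 it is clear that $L$, $\alpha$ and $\gamma$ are positive. The next lemma gives the same conclusion under Assumption 1 and explains the role of (3).

**Lemma 1** *Under Assumption 1, the numbers $L,\alpha,\gamma$ are positive, and*
$$X_j(x)\le D\big(w+(p-w)x\,\|\,Q_j\big),\qquad 0\le x\le1,\quad 0\le j\le b. \tag{4}$$

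*Proof:* Since $g_j+\ell_j=s$, we have $X_j(x)=s(x-\frac12)+\log(\sqrt{pw}/Q_j)$. Since $Q_0Q_1=pw$, the right side of (3) equals $\log(\sqrt{pw}/u)$.

Put $y=w+(p-w)x$. The function $x\mapsto D(y\|u)$ is convex, and at $x=\frac12$ it has value $D(a\|u)$ and slope $s$. Its tangent there, together with (3), gives
$$D(y\|u)+\log u\ \ge\ s\left(x-\tfrac12\right)+\log\sqrt{pw}.$$
The derivative of $D(y\|v)+\log v$ with respect to $v$ is $(1-y)/(v(1-v))>0$. We may therefore replace $u$ by $Q_j\ge u$, which proves (4).

Next, $u\le p/2<a$, so $s>0$. Since $w<Q_j<p$, some $x\in(0,1)$ makes the right side of (4) zero, and for this $x$ we get $\ell_j\ge sx>0$. Hence $\alpha,\gamma>0$. Finally, (4) with $j=0$ and $x=1$ says that $\log r-L\le D(p\|q)=c\log r$, so $L>0$. □

### 3.1 A Potential Function

For a distribution $\mu$ on the active points, define
$$\Phi(\mu)=H(\mu)-\sum_{\tau\text{ active}}\psi(\mu(\tau)),\qquad \psi(x)=\min\{\gamma x,\ \alpha(1-x)\}.$$
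This function vanishes at point masses. At the uniform distribution $\mu_0$, the root contributes nothing to the sum and each other level contributes at most $\gamma$. Hence
$$\Phi(\mu_0)\ge d\log b-d\gamma=dL. \tag{5}$$
We will show that a comparison of the form (2) lowers $\Phi$ by at most $cL$ on average, wherever in the tree it is made.

Let $\theta$ have distribution $\mu$, let $Z$ be an observation, and let $\mu^Z$ be the posterior distribution. The expected decrease in $\Phi$ is
$$\Lambda(Z)=I(\theta;Z)-\sum_\tau J_\tau,\qquad J_\tau=\psi(\mu(\tau))-E\big[\psi(\mu^Z(\tau))\big].$$
Every $J_\tau$ is nonnegative because $\psi$ is concave.

Now fix an active region $\sigma$ that is not a singleton, and let $m_j=\mu(A_j)$. Write $J_0$ for $J_\sigma$, and $J_j$ for $J_{A_j}$ when $j\ge1$. Dropping the other regions gives
$$\Lambda(Z)\le I(\theta;Z)-\sum_{j=0}^bJ_j. \tag{6}$$

The $\psi$-term belonging to index $j$ is
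$$\min\{g_jm_j,\ \ell_j(1-m_j)\}=g_jm_j-X_j(m_j)^+ .$$
Let $F$ be any event determined by $Z$. Bound the posterior value of this minimum by its second argument on $F$ and by its first argument off $F$. Taking expectations gives
$$J_j\ge g_j\Pr(\theta\in A_j,\,F)-\ell_j\Pr(\theta\notin A_j,\,F)-X_j(m_j)^+. \tag{7}$$

We also need an identity. For any probability vector $m=(m_0,\dots,m_b)$, let $P_j=w+(p-w)m_j$ be the distribution of $Y$ under (2), and let $I(m)=I(\theta;Y)$. The definitions of $g_j$ and $\ell_j$, together with $\sum_jw(1-m_j)=q$, give
$$\sum_{j=0}^b\big[g_jpm_j-\ell_jw(1-m_j)\big]
=E\left[\log\frac{\Pr(Y\mid\theta)}{Q_Y}\right]-cL
=I(m)+\mathrm{KL}(P\|Q)-cL. \tag{8}$$
Take $Z=Y$ and $F=\{Y=j\}$ in (7). Then (6) and (8) yield
$$\Lambda(Y)\le cL-\mathrm{KL}(P\|Q)+\sum_{j\in S}X_j(m_j),\qquad S=\{j:X_j(m_j)>0\}. \tag{9}$$

We have $0\in S$ exactly when $m_0>\gamma/(\alpha+\gamma)$. For $j\ge1$ we have $j\in S$ exactly when $m_j>\alpha/(\alpha+\gamma)$. These thresholds sum to one, so either $S=\{0\}$ or $S\subseteq\{1,\dots,b\}$. If $S$ is empty, (9) already gives $\Lambda(Y)\le cL$. The next two lemmas handle the remaining cases.

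**Lemma 2** *Under Assumption 1, $\Lambda(Y)\le cL$.*

*Proof:* Let $t=|S|\ge1$. All indices $j\in S$ have the same $Q_j$ and the same affine function $X_j$. Let $\bar m$ and $\bar P$ be the averages of $m_i$ and $P_i$ over $i\in S$. Then for $j\in S$,
$$\sum_{i\in S}X_i(m_i)=tX_j(\bar m)\le tD(\bar P\|Q_j)\le D(t\bar P\|tQ_j)\le \mathrm{KL}(P\|Q).$$
The first inequality is (4). The second follows from the joint convexity of $D$ and $D(0\|0)=0$. The third is the data processing inequality for the indicator of $S$. Now apply (9). □

Under Assumption 2 we use the familiar device of revealing extra information. Since $\Phi$ is not concave, this can reduce its expected decrease.

**Lemma 3** *Under Assumption 2, there is a function $G$ of $(\theta,Y)$, depending on $\mu$ and $\sigma$, such that $Z=(Y,G)$ satisfies $\Lambda(Z)\le cL$.*

*Proof:* If $S$ is empty, take $G$ constant.

*Case 1: $S\subseteq\{1,\dots,b\}$ and $t=|S|\ge1$.* Let $G=j$ if $\theta\in A_j$ with $j\in S$, and let $G=0$ otherwise. Put $n=\Pr(G=0)$, and let $m'$ be the vector $m$ conditioned on $G=0$. (If $n=0$, the terms involving $m'$ are omitted.) Then $I(\theta;Z)=H(G)+nI(m')$.

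For $j\in S$ the posterior mass of $A_j$ is zero or one, so $J_j=\alpha(1-m_j)$. These terms sum to $\alpha(t-1+n)$.

For $j\notin S$, inequality (7) with $F=\{G=0,Y=j\}$ gives
$$J_j\ge n\big[g_jpm'_j-\ell_jw(1-m_j')\big].$$
For $j\in S$ the bracket is negative, since $m'_j=0$. Applying (8) to $m'$ therefore gives $\sum_{j\notin S}J_j\ge n(I(m')-cL)$. By (6),
$$\Lambda(Z)\le H(G)-\alpha(t-1+n)+ncL. \tag{10}$$

Give weight $\beta e^{-\alpha(t-1)}$ to each value $j\in S$ of $G$, and weight $e^{-\alpha t}$ to the value $0$. Since $e^\alpha\ge4.5$ and $\beta\le2^{-0.8}$, the weights sum to at most $2^{-0.8}+1/4.5<1$. Gibbs' inequality gives
$$H(G)\le(1-n)\big(cL+\alpha(t-1)\big)+n\alpha t=(1-n)cL+\alpha(t-1+n).$$
Together with (10), this settles Case 1.

*Case 2: $S=\{0\}$.* Let $G$ be the indicator of $\{\theta\in A_0,\ Y\ne0\}$, and put $n=1-m_0$. Define a distribution $R$ for $Z$ by
$$R(0,0)=p\beta,\qquad R(j,1)=w\beta,\qquad R(j,0)=(1-\beta)/b\qquad(1\le j\le b).$$
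The relative entropy of the law of $Z$ given $\theta$, with respect to $R$, is $cL$ if $\theta\in A_0$. Otherwise it is
$$D_1=p\log\frac{bp}{1-\beta}+(q-w)\log\frac q{1-\beta}+w\log\frac w{p\beta}.$$
Hence $I(\theta;Z)\le(1-n)cL+nD_1$.

Taking $F=\{Y=0\}\cup\{G=1\}$ in (7) gives $J_0\ge\gamma(1-w)n$. For $j\ge1$, taking $F=\{Z=(j,0)\}$ gives $J_j\ge\gamma pm_j-\alpha w(n-m_j)$. By (6), we have $\Lambda(Z)\le cL+n\Delta$, where
$$\Delta=D_1-cL-\gamma(1-w+p)+\alpha(q-w).$$
Substituting $\alpha=\log(r/2)$, $\gamma=\log(b/2)$ and $2\beta=4^q$, we obtain
$$\Delta=\log\frac4b+(1-w)\log\frac p{2-4^q}+w\log\frac q{p\,4^q}.$$

For $0<q\le0.1$, convexity gives $4^q\le1+1.487q$. Thus
$$\frac p{2-4^q}\le1+\frac{0.487q}{0.8513}\le1+0.58q.$$
Also, $\log(q/(p4^q))$ increases with $q$ and is less than $-2.33$ at $q=0.1$. It follows that
$$\Delta\le\log(4/b)+0.58q-2.33q/b.$$
This is negative for $b=4$. For $b\ge5$ it is at most $\log0.8+0.058<0$. □

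### 3.2 The Lower Bound

Let $K(x)=-x^{-1}\log(1-e^{-x})$ for $x>0$. This function is decreasing, and $K(1/3)<3.8$.

**Theorem 1** *Let $(b,p)$ satisfy Assumption 1 or Assumption 2. Consider the $b$-slippage instance with $\theta$ uniform on the active points. Then every search rule satisfies*
$$E[T]\ge\frac d{2p-1}-K(cL).$$

*Proof:* We may assume that $E[T]<\infty$. We define an observation $Z_k$ for each iteration recursively. Let $\mathcal F_k$ be generated by the rule's randomization and $Z_0,\dots,Z_{k-1}$, and let $\mu_k$ be the law of $\theta$ given $\mathcal F_k$. Each $Z_k$ includes the selection made in iteration $k$, so $\sigma(k)$ is $\mathcal F_k$-measurable. There are three cases.

If $\sigma(k)$ is inactive, $Z_k$ is the selection alone, and the posterior does not change.

If $\sigma(k)$ is active and not a singleton, $Z_k$ is the observation in Lemma 2 or Lemma 3, applied to $\mu_k$. The conditional expected decrease in $\Phi$ is at most $cL$.

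If $\sigma(k)$ is an active singleton, $Z_k$ consists of the selection and the indicator of $\sigma(k)=\{\theta\}$. With $x=\mu_k(\sigma(k))$, the conditional expected decrease in $\Phi$ is at most the information gained, which is
$$h(x)\le(1-x)\log\frac1\beta+x\log\frac1{1-\beta}=(1-x)cL-x\log(1-\beta).$$

The event $\{T<k\}$ belongs to $\mathcal F_k$, and on it the posterior remains a point mass. In all cases, therefore,
$$E[\Phi(\mu_k)-\Phi(\mu_{k+1})]\le cL\Pr(T>k)-\log(1-\beta)\Pr(T=k).$$
Sum over $k$. Since $\Phi$ is bounded and $\Phi(\mu_k)=0$ for $k>T$, inequality (5) gives
$$dL\le cL\,E[T]-\log(1-\beta).$$
Dividing by $cL$ completes the proof. □

In particular, when $M\ge4$ and $p\ge0.9$ we may take $b=M$. The NP rule is then within two iterations of Bayes optimal for a uniform optimum and uniform errors, since $K(0.8\log2)<2$. Choosing $b$ according to $p$ gives our main result.

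**Theorem 2** *If $M\ge4$ and $0.73\le P^*<1$, then for every $d\ge1$,*
$$\frac d{2P^*-1}-4\ \le\ V(M,d,P^*)\ \le\ \frac d{2P^*-1}.$$
*The same holds for $M=3$ when $0.73\le P^*\le0.77$.*

*Proof:* The upper bound is (1). A supremum over instances is at least an average over them. By Theorem 1, it therefore suffices to find $b\le M$ for which one of the assumptions holds with $cL\ge1/3$. We use the fact that, for $a>u$, the function $D(a\|u)$ increases in $a$ and decreases in $u$.

*For $0.73\le p\le0.77$, take $b=3$.* Then $0.41\le a\le0.4234$ and $0.23\le u\le0.25$. Condition (3) holds because
$$D(0.41\|0.25)>0.061>0.055>\tfrac12|\log(r/3)|.$$
Moreover,
$$s\le0.694\log\frac{0.4234\cdot0.77}{0.5766\cdot0.23}<0.63,\qquad \log(3r)>2.09 .$$
Thus $L>0.73$ and $cL>0.46\cdot0.73>1/3$.

*For $0.77\le p\le0.8$, take $b=4$.* Then $0.41\le a<0.5$ and $0.1925\le u\le0.2$. Condition (3) holds because
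$$D(0.41\|0.2)>0.11>0.09>\tfrac12|\log(r/4)|.$$
Also $s\le0.75\log(0.8075/0.1925)<1.08<\log r$, so $L\ge\log2$.

*For $0.8\le p\le0.9$, take $b=4$.* Then $u=q$, $a=\frac12-\frac38q$ and $4\le r\le9$. Condition (3) holds because
$$D(a\|q)-\tfrac12\log\frac r4=\log2-h(a)-\log p-\tfrac38q\log r\ \ge\ q\left(1-\tfrac38\log9\right)>0.$$
Since $a<1/2$, we again have $s\le\log r$ and $L\ge\log2$.

*For $0.9\le p<1$, take $b=4$* and use Assumption 2.

In the last three ranges, $cL\ge0.54\log2>1/3$. □

For comparison, suppose that the proof of Theorem 1 is run with entropy alone as the potential. An observation of the form (2) carries information at most equal to the capacity
$$C_b=D\left(p\,\Big\|\,\frac1{b+1}\right)=c\log b+D\left(p\,\Big\|\,\frac b{b+1}\right).$$
Replacing $cL$ by $C_b$ in that proof gives the classical bound
$$V(M,d,p)\ge \frac{d\log b}{C_b}-K(C_b),\qquad 2\le b\le M. \tag{11}$$
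The second expression for $C_b$ shows that the coefficient of $d$ in (11) is less than $1/c$ unless $p=b/(b+1)$. For example, with $M=4$ and $p=0.95$ the best coefficient in (11) is $1.03$, while the true value is $1.11$.

### 3.3 Where the Bound Can Be Improved

Theorem 2 needs some restriction on $M$. When $M=2$, a comparison that rejects one subregion also points to the other. The following rule uses this to skip levels. It has a parameter $\eta\in[0,1)$.

#### 3.3.1 Algorithm NP/Look-Ahead

Step 1. Let $\xi=\Theta$.

Step 2. If $\xi$ has depth at most $d-2$, go to Step 4 with probability $\eta$. In all other cases go to Step 3.

Step 3. Compare at $\xi$, update $\xi$ by the NP rule, and return to Step 2.

Step 4. Compare at a uniformly chosen subregion $\sigma$ of $\xi$. If a subregion of $\sigma$ is selected, it becomes the new $\xi$. Otherwise replace $\xi$ by $\xi\setminus\sigma$. Return to Step 2.

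**Theorem 3** *Let $M=2$ and $0\le\eta<c/(1+p)$. On every instance, Algorithm NP/Look-Ahead satisfies*
$$E[T]\le(d+1)f(\eta),\qquad f(\eta)=\frac1p\left(\frac1{1+\eta/2}+\frac q{c-\eta(1+p)}\right). \tag{12}$$
*If $p>(2+\sqrt{10})/6\approx0.8604$, then $f(\eta)<1/(2p-1)$ for all sufficiently small $\eta>0$.*

*Proof:* Put $y=1+\eta/2$, $z=c-\eta(1+p)$ and $B=yp/(z+yq)$. Then $B\ge1$, and
$$\rho:=Bz=y(p-qB)=1/f(\eta).$$
Suppose that the tree path from $\xi$ to $\{\theta\}$ consists of $i$ backtracks followed by $j$ descents. Let $U(\xi)=1+Bi+j$, except that $U(\{\theta\})=0$. We show that $U$ falls by at least $\rho$ on average in each iteration before $T$.

Suppose that $\theta\notin\xi$. Step 3 lowers $U$ by at least $cB$ on average. Step 4 raises it by $B$ after a correct selection and by $2B$ otherwise. Whether or not Step 4 is available, the expected decrease is at least $(1-\eta)cB-\eta(1+q)B=\rho$.

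Suppose that $\theta\in\xi$ and $\xi$ has depth at most $d-2$. Step 3 gives an expected decrease of at least $p-qB$. Step 4 gives at least $2p-qB$ if $\theta\in\sigma$, and at least $p-2qB$ otherwise. These two cases are equally likely, so the overall expected decrease is at least $y(p-qB)=\rho$.

Finally, if $\theta\in\xi$ and $\xi$ has depth $d-1$, the expected decrease is at least $2p-qB\ge\rho$.

Since $U(\Theta)=d+1$, the drift argument gives (12). We have $f(0)=1/c$, and
$$pf'(0)=-\frac12+\frac{q(1+p)}{c^2},$$
which is negative exactly when $6p^2-4p-1>0$. □

Theorem 1 also needs some lower restriction on $p$. When selections are unreliable enough, it pays to backtrack occasionally without making a comparison.

**Theorem 4** *Suppose that $1/2<p<(2b-1)/(3b-1)$. There is a constant $\rho>2p-1$, independent of $d$, and a search rule with $E[T]\le d/\rho$ on every $b$-slippage instance.*

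*Proof:* The hypothesis says that $0<c<q-w$. Choose $\lambda$ with $1/(q-w)<\lambda<1/c$. Then choose $\eta\in(0,q)$ with $(c+\eta)\lambda<1$, and put $B=1-\lambda\eta$.

Follow the NP rule with one change. Before each comparison, if the current region is neither $\Theta$ nor a singleton, backtrack one level with probability $\eta$. Let $U=Bi+j$, with $i$ and $j$ as in the previous proof.

At a nonsingleton region containing $\theta$, a comparison and the ensuing move lower $U$ on average by at least
$$p-w-(q-w)B=c+(q-w)\lambda\eta .$$
At a region not containing $\theta$, they lower it by at least $cB$. At a wrong singleton, they lower it by $pB\ge(c+\eta)B$.

The extra backtrack raises $U$ by one if the current region contains $\theta$, and lowers it by $B$ otherwise. A whole iteration therefore lowers $U$ on average by at least
$$\rho=\min\big\{c+\eta((q-w)\lambda-1),\ (c+\eta)B\big\}.$$
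Both terms exceed $c$ by the choice of $\lambda$ and $\eta$. Since $U(\Theta)=d$, the theorem follows. □

Table 1 collects the resulting bounds on the worst-case number of iterations per level. The lower bounds come from Theorem 2 when $P^*\ge0.75$ and from (11) with $b=2$ otherwise. The last column uses (12) with $\eta=0.08$, $0.21$ and $0.37$.

Table 1: Coefficient of $d$ in bounds on $V(M,d,P^*)$.

| $P^*$ | Upper bound (1) | Lower bound, $M\ge4$ | Look-ahead, $M=2$ |
|---|---|---|---|
| 55% | 10.00 | 7.03 | |
| 60% | 5.00 | 4.67 | |
| 65% | 3.33 | 3.32 | |
| 70% | 2.50 | 2.48 | |
| 75% | 2.00 | 2.00 | |
| 80% | 1.67 | 1.67 | |
| 85% | 1.43 | 1.43 | |
| 90% | 1.25 | 1.25 | 1.24 |
| 95% | 1.11 | 1.11 | 1.06 |
| 99% | 1.02 | 1.02 | 0.89 |

## 4 SUMMARY

For $M\ge4$ and $0.73\le P^*<1$, we have determined the best worst-case expected hitting time to within four iterations, and the memoryless NP rule attains it to that accuracy. In this range, a larger improvement must use something beyond the selections and their guarantee, such as the simulation outputs themselves, a changing partition, or structure in the objective function. For binary partitions and $P^*\ge0.861$, the selections alone allow a smaller coefficient of $d$.

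Two ranges are not settled here. We do not know whether Theorem 2 holds for $M=3$ and all $P^*$ near one. We also do not know how far the constant $0.73$ can be lowered. Theorem 4 shows that slippage instances cannot give a matching lower bound for $P^*<0.6$, but other instances might.
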